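# A Direct Proof That Locally Closest Pairs Suffice for UPGMA

Claude

*Autonomous unpublished manuscript*

**Abstract**

UPGMA repeatedly joins a globally closest pair of clusters. Gronau and Moran proved that joining locally closest pairs instead always gives a legal UPGMA output, even in the presence of ties. We give a short proof based on one extremal choice. It exchanges no joins and needs no monotonicity of the joining distances. We also prove their extension to all convex, commutative reduction formulae, by an induction that makes a single exchange.

**Key Words:** Hierarchical clustering, UPGMA, reciprocal nearest neighbors, analysis of algorithms

## 1 Introduction

The UPGMA algorithm [9] builds a hierarchy from the bottom up. Its input is a set $\mathcal C$ of $n$ disjoint, nonempty, finite *clusters*, usually singletons, and a symmetric matrix $D$ of distances between them. Distances may be tied and may violate the triangle inequality. Diagonal entries are ignored throughout. An *execution* is a sequence of $n-1$ joins, performed as in Table 1. Two executions are *equivalent* if they join the same pairs, and hence build the same hierarchy.

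> While there are at least two clusters:
>
> 1. **Selection:** Choose two clusters $A,B$ with $D(A,B)$ as small as possible.
> 2. **Reduction:** Replace them by $A\cup B$, and for every other cluster $Z$ set
> $$D(Z,A\cup B)\leftarrow\frac{|A|\,D(Z,A)+|B|\,D(Z,B)}{|A|+|B|}.$$

Table 1: UPGMA

WPGMA and single linkage differ from UPGMA only in the reduction formula: they take the plain mean and the minimum of $D(Z,A)$ and $D(Z,B)$, respectively. A formula is *convex* if the new entry always lies between these two. It is *commutative* if joining two disjoint pairs of current clusters gives the same matrix in either order.

Table 1 follows the *globally closest pair* (GCP) scheme. The *locally closest pair* (LCP) scheme may join $A,B$ whenever $D(A,B)$ is minimal in the rows of both $A$ and $B$. This relaxation goes back to work of Bruynooghe [2] and de Rham [3], and it can be implemented in $O(n^2)$ time [1, 6]. The main theorem of Gronau and Moran [5, Theorem 3.3] justifies it: every LCP execution of UPGMA is equivalent to a GCP execution.

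The proof in [5] has three parts. An induction shows that some globally closest pair of the input is eventually joined. A swapping lemma shows that disjoint joins commute. Repeated swaps then bring that pair to the front, and a second induction handles the remaining joins. Müllner [7] gives an inductive proof that the joins found by the $O(n^2)$ algorithm form a GCP execution once they are sorted. Sumengen et al. [10] use an induction and two lemmas, whose strict inequalities exclude ties.

The argument closest to ours is that of Dhulipala, Lee, Łącki and Mirrokni [4, Lemma 4], who treat the more general case of approximate joins. They rebuild the finished tree in greedy order. At each step they fix one globally closest pair and ask which of its two members the original execution joined first. That join may not yet be available in the rebuilding. They therefore record the worst join inside each cluster, prove an invariant for this quantity, and descend the tree to a join that is available.

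We keep their idea of looking at a first join, but take it over the members of **all** globally closest pairs. This join turns out to be both available and globally closest, so the recorded quantity, its invariant and the descent are unnecessary. In terms of [5], the first of the three parts is proved directly for every partition drawn from the tree, and the other two drop out.

Section 2 recalls the known $O(n^2)$ implementation. Section 3, which does not depend on it, proves the equivalence for UPGMA and then for other formulae.

## 2 Running the LCP Scheme in $O(n^2)$ Time

For completeness we describe the nearest-neighbor chain method of Benzécri [1] and Juan [6], which appears in [5] under the name of descending paths. Assume that the reduction formula is convex and takes constant time per entry.

Keep a stack $C_1,\dots,C_l$ in which each $C_{i+1}$ is a nearest neighbor of $C_i$ and the distances $D(C_i,C_{i+1})$ strictly decrease. While at least two clusters remain, push any cluster if the stack is empty, and scan the row of $C_l$.

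- If $l>1$ and $C_{l-1}$ is a nearest neighbor of $C_l$, the two are locally closest. Pop and join them. By convexity, no remaining cluster gains a closer neighbor, so the stack keeps its property.
- Otherwise push a nearest neighbor of $C_l$. Its distance from $C_l$ is below the row minima of $C_1,\dots,C_{l-1}$. Hence it was not already on the stack, and the distances still decrease.

A cluster leaves the stack only when it is joined, so each of the $2n-1$ clusters is pushed at most once. Every scan ends in a push or a join. Thus there are $O(n)$ scans and reductions, each taking $O(n)$ time.

## 3 From LCP Executions to GCP Executions

We first recall the classical description of UPGMA distances as means. Give two elements of different input clusters the distance between those clusters. For disjoint nonempty unions $X,Y$ of input clusters, let $d(X,Y)$ be the mean distance over $X\times Y$. The function $d$ agrees with the input and obeys the formula in Table 1. Since a mean is at least the smallest of the values averaged, we have:

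**Observation 3.1.** *After any sequence of UPGMA reductions, the entry for $X,Y$ is $d(X,Y)$. If $Y$ is partitioned into unions of input clusters, then some part $Z$ satisfies $d(X,Z)\le d(X,Y)$.*

The clusters appearing in an execution $E$ are the nodes of a binary tree, in which each joined pair is a pair of siblings. We say that $E$ *uses* a node when it joins that node to its sibling. Until then the node is either current or still to be assembled, so it is a union of current clusters. A *cut* is any set of nodes that partitions the elements. The execution $E$ need not pass through it.

**Lemma 3.2 (Cut Lemma).** *Let $E$ be an LCP execution of UPGMA, and let $P$ be a cut of its tree with $|P|\ge2$. Then some pair of members of $P$ that minimizes $d$ is a pair of siblings.*

*Proof.* Let $m$ be the smallest distance between members of $P$. Call a member *tight* if it is at distance $m$ from another member. Let $X$ be a tight cluster that $E$ uses first, let $X'$ be its sibling, and stop $E$ just before it joins them. At this moment every tight cluster is a union of current clusters of $E$.

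Take $Y\in P$ with $d(X,Y)=m$. As $Y$ is tight, Observation 3.1 gives a current cluster $W\subseteq Y$ with $d(X,W)\le m$. The pair $X,X'$ is locally closest, so $d(X,X')\le m$.

A node that properly contains $X'$ also properly contains $X$, and so is not in $P$. Hence $X'$ is a union of members of $P$, and by Observation 3.1 one of them, $Z$, has $d(X,Z)\le m$. Then $Z$ is tight, so it is a union of current clusters. But it lies inside the current cluster $X'$, so $Z=X'$. Thus $X'\in P$ and $d(X,X')=m$. □

The main theorem follows at once.

**Theorem 3.3.** *For every input $(\mathcal C,D)$, every LCP execution of UPGMA is equivalent to a GCP execution of UPGMA.*

*Proof.* Let $E$ be the LCP execution. Start from the cut $\mathcal C$ and repeatedly join the pair supplied by Lemma 3.2. Replacing two siblings by their parent gives another cut, so this continues until one cluster remains. By Observation 3.1 the result is a GCP execution. Its $n-1$ joins are distinct joins of $E$, and hence are all of them. □

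Gronau and Moran note that the theorem extends to every convex, commutative formula. This covers WPGMA and single linkage. For these formulae, only the entry between the two new clusters could depend on the order of two disjoint joins, and in both orders it is the mean (respectively, the minimum) of the same four entries.

A general formula comes with no closed form such as $d$, so we prove the extension separately. The proof combines induction with an exchange, as in [5]. One exchange suffices because the induction hypothesis is applied both before and after it, as in the usual proof of Newman's lemma [8].

**Theorem 3.4.** *For every convex, commutative reduction formula and every input $(\mathcal C,D)$, every LCP execution is equivalent to a GCP execution.*

*Proof.* Write $D/e$ for the matrix obtained by joining the pair $e$. We use induction on $n$, the case $n=1$ being trivial. Let the execution begin with $e=\{A,B\}$. By induction we may assume that its remaining joins form a GCP execution on $D/e$. If $e$ is globally closest in $D$, we are done.

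Otherwise some entry of $D$ is smaller than $h=D(A,B)$. All entries in the rows of $A$ and $B$ are at least $h$, and by convexity so are those in the row of $A\cup B$ in $D/e$. The two matrices agree elsewhere. Hence the second join $f$, being globally closest in $D/e$, is disjoint from $e$ and globally closest in $D$.

By convexity, the rows of $A$ and $B$ in $D/f$ still have no entry below $h$, so $e$ is locally closest in $D/f$. Since $(D/f)/e=(D/e)/f$, exchanging $e$ and $f$ gives an equivalent LCP execution. It begins with a globally closest pair, which is the case already settled. □

Consequently, for every convex, commutative formula that takes constant time per entry, the method of Section 2 returns the hierarchy of a GCP execution in $O(n^2)$ time.

## References

[1] J.-P. Benzécri. Construction d'une classification ascendante hiérarchique par la recherche en chaîne des voisins réciproques. *Cahiers de l'analyse des données*, 7(2):209–218, 1982.

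[2] M. Bruynooghe. Méthodes nouvelles en classification automatique de données taxinomiques nombreuses. *Statistique et analyse des données*, 2(3):24–42, 1977.

[3] C. de Rham. La classification hiérarchique ascendante selon la méthode des voisins réciproques. *Cahiers de l'analyse des données*, 5(2):135–144, 1980.

[4] L. Dhulipala, J. Lee, J. Łącki and V. Mirrokni. TeraHAC: Hierarchical agglomerative clustering of trillion-edge graphs. arXiv:2308.03578, 2023.

[5] I. Gronau and S. Moran. Optimal implementations of UPGMA and other common clustering algorithms. *Inform. Process. Lett.*, 104(6):205–210, 2007. We refer to the manuscript of September 21, 2006.

[6] J. Juan. Programme de classification hiérarchique par l'algorithme de la recherche en chaîne des voisins réciproques. *Cahiers de l'analyse des données*, 7(2):219–225, 1982.

[7] D. Müllner. Modern hierarchical, agglomerative clustering algorithms. arXiv:1109.2378, 2011.

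[8] M. H. A. Newman. On theories with a combinatorial definition of "equivalence". *Ann. of Math.*, 43(2):223–243, 1942.

[9] P. Sneath and R. Sokal. *Numerical Taxonomy.* W. H. Freeman, San Francisco, 1973.

[10] B. Sumengen, A. Rajagopalan, G. Citovsky, D. Simcha, O. Bachem, P. Mitra, S. Blasiak, M. Liang and S. Kumar. Scaling hierarchical agglomerative clustering to billion-sized datasets. arXiv:2105.11653, 2021.
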